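\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}

\begin{document}

\title{\bf A Least-Squares Proof of the Convergence Rate of Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factors and loadings of a multidimensional panel can be estimated by applying principal component analysis to each of its matricizations. Babii, Ghysels, and Pan derive the non-asymptotic convergence rate of this estimator from the one-sided perturbation theory of Cai and Zhang. We give a short, self-contained proof of their theorem that uses no perturbation theory. We compare the fit of the estimated loadings with that of the true ones, expand the square, and cancel a common factor. No sample eigenvalue has to be bounded, and the ranks, dimensions, and condition numbers are unrestricted. The same inequality gives the strong-factor rate under four moments and the rate of alternating least-squares.
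\end{abstract}

\noindent\textbf{Keywords:} Tensors, factor models, principal component analysis, singular subspaces, least squares.

\section{Introduction}
Panel datasets in economics and finance often carry three or more indices, such as firm, characteristic, and month. A tensor factor model summarizes such data with one matrix of loadings for each index. The simplest estimator, tensor principal component analysis (TPCA), reshapes the data into one matrix for each index and computes its leading left singular vectors; see \cite{tucker1966} and \cite{delathauwer2000}. The main theorem of \cite{babii2022}, their Theorem 3.1, gives the convergence rate of TPCA and underlies their conclusion that it is optimal when factors are strong.

\smallskip

The theorem comes down to a statement about an $n\times m$ matrix $Y=X+U$, where $U$ is noise and $X$ has rank $R$ and non-zero singular values at least $\delta$. It says that the squared Frobenius error of the left singular vectors is at most of order
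\begin{equation}\label{eq:rate}
	\frac{Rn}{\delta^2}+\frac{Rnm}{\delta^4}.
\end{equation}
The classical perturbation bounds do not give this directly. The theorem of \cite{wedin1972} yields $R(n+m)/\delta^2$, which is too large because a reshaped tensor typically has $m\gg n$. The theorem of \cite{davis1970}, applied to $YY^\top$, multiplies the first term of (\ref{eq:rate}) by $\|X\|_\op^2/\delta^2$, a ratio that is not assumed to be bounded.

\smallskip

The rate (\ref{eq:rate}) is due to \cite{cai2018}, and the proof in \cite{babii2022} quotes their estimates. The underlying argument has two parts. The first is a one-sided perturbation inequality; see \cite{lyu2020} for a more direct derivation. The second consists of three tail bounds: for the $R^{\rm th}$ singular value of the data projected on the true loadings, for the $(R+1)^{\rm st}$ singular value of the data, and for a cross term containing a random projection. The shortest alternative that we know passes through the matrix $YV$, where $V$ holds the right singular vectors of $X$; see \cite{zhou2023} for this device in a heteroskedastic model. It combines the theorems of Weyl, Wedin, and Davis and Kahan with operator norm bounds for two random matrices. Both routes have to show that a spectral gap survives the noise.

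\smallskip

In this paper we avoid that step. All we use about PCA is that it fits the data at least as well as the true loadings. If $\Delta$ is the difference between the estimated and the true projections, this says exactly that
\begin{equation}\label{eq:basic}
	\|\Delta X\|_\F^2\leq 2\langle \Delta X,UVV^\top\rangle+\langle\Delta,UU^\top-sI_n\rangle,\qquad s\in\R.
\end{equation}
Since $\|\Delta\|_\F\leq\sqrt2\|\Delta X\|_\F/\delta$, the Cauchy-Schwarz inequality extracts a factor $\|\Delta X\|_\F$ from each term on the right. After we cancel it, the two terms give the two terms of (\ref{eq:rate}). What is left is to bound a sum of squares and the deviation of the sample covariance matrix of pure noise, and we do both from first principles. The argument (a) proves the theorem in full, under slightly weaker assumptions; (b) gives the strong-factor rate from a variance calculation; and (c) also proves the other rate theorem of \cite{babii2022}, on alternating least-squares.

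\smallskip

The ingredients are classical. Comparing objective values is the standard way to study least-squares estimators; see \cite{vu2013} and \cite{cai2013} for principal subspaces. \cite{reiss2020} emphasize that the excess risk of PCA, of which $\|\Delta X\|_\F^2$ is the analogue, behaves differently from the subspace distance. \cite{luo2021schatten} also bound the projection error $\|\Delta X\|_\F$ first and then divide by $\delta$, which in their case leads to the rate $R(n+m)/\delta^2$. Our noise bounds follow the textbook Chernoff and covering arguments; see \cite{vershynin2018}, Chapters 2 and 4. Our contribution is the observation that (\ref{eq:basic}) already yields the sharp one-sided rate with no condition number. We have not seen this argument elsewhere.

\smallskip

Section~\ref{sec:model} recalls the model. Section~\ref{sec:tpca} states the results, and Section~\ref{sec:conclusion} closes the paper. Complete proofs are in the Appendix, where Section~\ref{app:main} contains everything needed for the main theorem.

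\paragraph{Notation:} We write $\langle A,B\rangle=\mathrm{trace}(A^\top B)$, and $\|.\|_\F$, $\|.\|_\op$, and $\|.\|$ for the Frobenius, operator, and Euclidean norms. The orthogonal $R\times R$ matrices form the set $\mathbb{O}_R$. Kronecker products $\bigotimes_{l\ne j}$ are taken in decreasing order of $l$. The relation $a\lesssim b$ means $a\leq Cb$ for a constant $C$, and $a\sim b$ means $a\lesssim b\lesssim a$. Finally, $a\wedge b=\min(a,b)$.

\section{Tensor Factor Models}\label{sec:model}
Let $d\geq2$. In the Tucker factor model we observe $\mathbf{Y}=\mathbf{X}+\mathbf{U}\in\R^{N_1\times\dots\times N_d}$, where $\mathbf{U}$ is noise and
\begin{equation*}
	\mathbf{X}_{i_1,\dots,i_d}=\sum_{r_1,\dots,r_d}\mathbf{G}_{r_1,\dots,r_d}(\Lambda_1)_{i_1,r_1}\cdots(\Lambda_d)_{i_d,r_d}.
\end{equation*}
The core tensor $\mathbf{G}\in\R^{R_1\times\dots\times R_d}$ and the matrices of factors or loadings $\Lambda_j\in\R^{N_j\times R_j}$ are treated as fixed. The mode-$j$ matricization $\mathbf{Y}_{(j)}$ arranges the entries of $\mathbf{Y}$ in an $N_j\times\prod_{l\ne j}N_l$ matrix, with rows indexed by $i_j$ and columns by the remaining indices. In this notation the model reads
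\begin{equation}\label{eq:unfolded}
	\mathbf{Y}_{(j)}=\mathbf{X}_{(j)}+\mathbf{U}_{(j)},\qquad \mathbf{X}_{(j)}=\Lambda_j\mathbf{G}_{(j)}\Big(\bigotimes_{l\ne j}\Lambda_l\Big)^\top.
\end{equation}

\section{Tensor PCA}\label{sec:tpca}
We first define the estimator, then state its rate, and finally turn to its iterative refinement.

\subsection{Identification and Estimation}
\begin{assumption}\label{as:id}
	For each $j\leq d$, the columns of $\Lambda_j$ are orthonormal and $\mathbf{G}_{(j)}$ has rank $R_j$.
\end{assumption}
The Kronecker product in (\ref{eq:unfolded}) then has orthonormal columns as well. Hence $\mathbf{X}_{(j)}$ has the same column space as $\Lambda_j$ and the same non-zero singular values $\sigma_{j,1}\geq\dots\geq\sigma_{j,R_j}$ as $\mathbf{G}_{(j)}$. The factor strength is $\delta=\min_j\sigma_{j,R_j}>0$.

\smallskip

The TPCA estimator $\hat\Lambda_j$ consists of $R_j$ leading left singular vectors of $\mathbf{Y}_{(j)}$, with ties broken arbitrarily. We align it with the truth by a matrix $O_j$ that minimizes $\|\hat\Lambda_jO-\Lambda_j\|_\F$ over $O\in\mathbb{O}_{R_j}$.

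\subsection{Rates of Consistency}
\begin{assumption}\label{as:noise}
	(i) The entries of $\mathbf{U}$ are independent with mean zero and variance $\sigma^2$; (ii) for some $\kappa>0$, every entry $u$ satisfies $\E e^{tu}\leq e^{\kappa^2t^2/2}$ for all $t\in\R$.
\end{assumption}
Part (ii) is the usual sub-Gaussian condition.\footnote{In \cite{babii2022} the bound is printed with an exponent linear in $t$. This is a misprint for $ct^2$, since $\E e^{tu}\geq1$ also for negative $t$.} The main theorem is as follows.

\begin{theorem}\label{thm:rates}
	Let Assumptions~\ref{as:id} and \ref{as:noise} hold. There is a numerical constant $C$ such that for each $j\leq d$, with probability at least $1-2e^{-N_j}$,
	\begin{equation*}
		\|\hat\Lambda_jO_j-\Lambda_j\|_\F^2\leq C\left(\frac{\kappa^2R_jN_j}{\delta^2}+\frac{\kappa^4R_j\prod_{l=1}^dN_l}{\delta^4}\right).
	\end{equation*}
\end{theorem}
This contains Theorem 3.1 of \cite{babii2022}, which assumes in addition that the errors are identically distributed, that $\mathbf{G}_{(j)}\mathbf{G}_{(j)}^\top$ is diagonal with distinct diagonal entries, and that $\delta^2\gtrsim\prod_l\sqrt{N_l}+\max_lN_l$.

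\begin{remark}
	The order of the steps matters. The variational proof of the Davis-Kahan inequality would begin by bounding the left-hand side of (\ref{eq:basic}) from below by $\delta^2\|\Delta\|_\F^2/2$, as in the curvature lemma of \cite{vu2013}. The cross term must then be bounded through $\|\Delta X\|_\F\leq\|X\|_\op\|\Delta\|_\F$, which brings in the condition number. Canceling $\|\Delta X\|_\F$ first avoids this loss.
\end{remark}

\begin{remark}
	The argument is tied to the Frobenius norm, which is the loss in the theorem. The perturbation approach of \cite{cai2018} also gives an operator norm bound without the factor $R_j$, which we do not claim.
\end{remark}

For strong factors, a variance calculation can replace the concentration bounds.
\begin{proposition}\label{prop:moments}
	Let Assumptions~\ref{as:id} and \ref{as:noise} (i) hold, and let the entries of $\mathbf{U}$ have fourth moments at most $\mu_4$. Then for each $j\leq d$,
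	\begin{equation*}
		\E\|\hat\Lambda_jO_j-\Lambda_j\|_\F^2\leq\frac{16\sigma^2R_jN_j}{\delta^2}+\frac{8\mu_4N_j\prod_{l=1}^dN_l}{\delta^4}.
	\end{equation*}
\end{proposition}
When $\delta^2\sim\prod_lN_l$, the right-hand side is $O(R_j/\prod_{l\ne j}N_l)$. This is the strong-factor rate of \cite{babii2022}, now without sub-Gaussian tails.

\subsection{Alternating Least-Squares}
Starting from $\hat\Lambda_j^{(0)}=\hat\Lambda_j$, the alternating least-squares algorithm takes $\hat\Lambda_j^{(k)}$ to be $R_j$ leading left singular vectors of $\mathbf{Y}_{(j)}\bigotimes_{l\ne j}\hat\Lambda_l^{(k-1)}$. Each update is again a PCA, so the same inequality applies to it.

\begin{theorem}\label{thm:als}
	Let Assumptions~\ref{as:id} and \ref{as:noise} hold with $d$ and $\kappa$ fixed. Let $N_j\sim N\to\infty$ and $R_j=O(1)$ for all $j$, and let $N^d/\delta^4\to0$. Then there are $c,C>0$ such that for large $N$, with probability at least $1-Ce^{-cN}$,
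	\begin{equation*}
		\min_{O\in\mathbb{O}_{R_j}}\|\hat\Lambda_j^{(k)}O-\Lambda_j\|_\F^2\leq\frac{CN}{\delta^2}\qquad\text{for all }j\leq d\text{ and }k\geq1.
	\end{equation*}
\end{theorem}
Theorem 3.2 of \cite{babii2022} gives this rate under the further conditions $\sigma_{j,1}\lesssim\delta$ and $k\geq\log(N^{(d-1)/2}/\delta)$.\footnote{The latter permits $k=0$ when $\delta^2\geq N^{d-1}$. Theorem~\ref{thm:rates} gives the rate $N/\delta^2$ in that case.} The rate and the outline of the induction go back to \cite{zhang2018}. It is also known that a single iteration can suffice; see \cite{luo2021sharp} and \cite{kumar2025} for results on tensor reconstruction.

\section{Conclusion}\label{sec:conclusion}
The convergence rate of TPCA follows from the least-squares property of principal components and two elementary bounds on the noise. The deterministic step holds for arbitrary noise, so a rate under any other error structure requires only new versions of those two bounds. We have not revisited the distribution theory of \cite{babii2022} or their test for the number of factors, which rest on finer expansions.

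\clearpage
\appendix
\begin{center}
	{\large\bf APPENDIX}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of the Main Theorem}\label{app:main}
The first lemma is deterministic and contains the idea of the proof.

\begin{lemma}\label{lemma:ls}
	Let $Y=X+U\in\R^{n\times m}$, where $X$ has rank $R$ and non-zero singular values at least $\delta>0$. Let the columns of $\Lambda$ and $V$ be orthonormal bases of the column and row spaces of $X$, and let $\hat\Lambda$ consist of $R$ leading left singular vectors of $Y$. For any $s\in\R$, put $W=UU^\top-sI_n$ and $w=(\sqrt{2R}\|W\|_\op)\wedge\|W\|_\F$. Then
	\begin{equation*}
		\min_{O\in\mathbb{O}_R}\|\hat\Lambda O-\Lambda\|_\F^2\leq\frac{16\|UV\|_\F^2}{\delta^2}+\frac{8w^2}{\delta^4}.
	\end{equation*}
\end{lemma}
\begin{proof}
	Put $\Delta=\hat\Lambda\hat\Lambda^\top-\Lambda\Lambda^\top$ and $h=\|\Delta X\|_\F$. We first check that $h$ controls the loss. Take a singular value decomposition $\hat\Lambda^\top\Lambda=A\,\mathrm{diag}(c_1,\dots,c_R)B^\top$ and let $O=AB^\top$. Since $0\leq c_r\leq1$ and $XX^\top-\delta^2\Lambda\Lambda^\top$ is positive semidefinite,
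	\begin{equation}\label{eq:loss}
		\|\hat\Lambda O-\Lambda\|_\F^2=2\sum_{r=1}^R(1-c_r)\leq2\sum_{r=1}^R(1-c_r^2)=\|\Delta\|_\F^2=2\|\Delta\Lambda\|_\F^2\leq\frac{2h^2}{\delta^2}.
	\end{equation}
	Principal components maximize the explained sum of squares,\footnote{If $(a_i,z_i)_{i\leq n}$ are the eigenvalues and orthonormal eigenvectors of $YY^\top$, then $\|\Lambda^\top Y\|_\F^2=\sum_ia_i\|\Lambda^\top z_i\|^2$. The weights $\|\Lambda^\top z_i\|^2$ lie in $[0,1]$ and sum to $R$, so this is at most the sum of the $R$ largest $a_i$, which is $\|\hat\Lambda^\top Y\|_\F^2$.} so
	\begin{equation*}
		\begin{aligned}
			0\leq\|\hat\Lambda^\top Y\|_\F^2-\|\Lambda^\top Y\|_\F^2
			&=\langle\Delta,XX^\top\rangle+2\langle\Delta X,U\rangle+\langle\Delta,UU^\top\rangle\\
			&=-h^2+2\langle\Delta X,UVV^\top\rangle+\langle\Delta,W\rangle.
		\end{aligned}
	\end{equation*}
	The second line uses, term by term, $\Delta X=-(I_n-\hat\Lambda\hat\Lambda^\top)X$, $X=XVV^\top$, and $\mathrm{trace}(\Delta)=0$. The symmetric matrix $\Delta$ has rank at most $2R$, so the absolute values of its eigenvalues sum to at most $\sqrt{2R}\|\Delta\|_\F$. This and the Cauchy-Schwarz inequality give $\langle\Delta,W\rangle\leq w\|\Delta\|_\F$. By (\ref{eq:loss}), $\|\Delta\|_\F\leq\sqrt2h/\delta$, and therefore
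	\begin{equation*}
		h^2\leq2h\|UV\|_\F+\sqrt2\,hw/\delta.
	\end{equation*}
	Thus $h\leq2\|UV\|_\F+\sqrt2w/\delta$. Substituting this in (\ref{eq:loss}) proves the lemma.
\end{proof}

The second lemma records two standard bounds on the noise. We prove them to keep the argument self-contained.

\begin{lemma}\label{lemma:noise}
	Let the entries of $U\in\R^{n\times m}$ satisfy Assumption~\ref{as:noise}, and let $V\in\R^{m\times R}$ be a fixed matrix with orthonormal columns. Each of the following holds with probability at least $1-e^{-n}$:
	\begin{equation*}
		\text{(a)}\quad\|UV\|_\F^2\leq8\kappa^2Rn;\qquad\quad\text{(b)}\quad\|UU^\top-m\sigma^2I_n\|_\op\leq40\kappa^2\sqrt{n(n+m)}.
	\end{equation*}
\end{lemma}
\begin{proof}
	Rescale so that $\kappa=1$. If $\xi$ is a linear combination of the entries of $U$ whose coefficients form a unit vector, then $\E e^{t\xi}\leq e^{t^2/2}$ by independence. With an independent $g\sim N(0,1)$, it follows that
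	\begin{equation}\label{eq:square}
		\E e^{\xi^2/4}=\E e^{g\xi/\sqrt2}\leq\E e^{g^2/4}=\sqrt2.
	\end{equation}

	(a) The $n$ rows of $UV$ are independent, and each entry satisfies (\ref{eq:square}). Using the convexity of the exponential within each row, we get $\E\exp(\|UV\|_\F^2/(4R))\leq2^{n/2}$. By Markov's inequality, (a) fails with probability at most $2^{n/2}e^{-2n}\leq e^{-n}$.

	(b) Put $W=UU^\top-m\sigma^2I_n$ and fix a unit vector $x$. Then $x^\top Wx=4\sum_{k=1}^m\eta_k$, where the variables $\eta_k=((U^\top x)_k^2-\sigma^2)/4$ are independent and centered. By (\ref{eq:square}) and Jensen's inequality, $\E e^{|\eta_k|}\leq\sqrt2e^{\sigma^2/4}\leq2$. For $|t|\leq1$, the exponential series then gives
	\begin{equation*}
		\E e^{t\eta_k}\leq1+t^2\,\E(e^{|\eta_k|}-1)\leq e^{t^2}.
	\end{equation*}
	Markov's inequality with $t=\pm\sqrt{n/(n+m)}$ yields
	\begin{equation*}
		\Pr\left(|x^\top Wx|>20\sqrt{n(n+m)}\right)\leq2e^{mt^2-5n}\leq2e^{-4n}.
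	\end{equation*}
	Let $\mathcal{N}$ be a maximal $1/4$-separated subset of the unit sphere. Comparing the volumes of balls of radii $1/8$ and $9/8$ shows that $|\mathcal{N}|\leq9^n$. Every unit vector $y$ is within $1/4$ of some $x\in\mathcal{N}$, and then $|y^\top Wy-x^\top Wx|\leq\|W\|_\op/2$. Hence $\|W\|_\op\leq2\max_{x\in\mathcal{N}}|x^\top Wx|$, and (b) fails with probability at most $2\cdot9^ne^{-4n}\leq e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
	Apply the two lemmas to (\ref{eq:unfolded}) with $n=N_j$, $m=\prod_{l\ne j}N_l$, $R=R_j$, and $s=m\sigma^2$. With probability at least $1-2e^{-n}$, and up to a numerical constant,
	\begin{equation*}
		\|\hat\Lambda_jO_j-\Lambda_j\|_\F^2\lesssim R\left(\frac{\kappa^2n}{\delta^2}+\frac{\kappa^4nm}{\delta^4}+\frac{\kappa^4n^2}{\delta^4}\right).
	\end{equation*}
	If $\kappa^2n\leq\delta^2$, the third term is at most the first. Otherwise the claim is trivial, because the left-hand side never exceeds $4R$.
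\end{proof}

\section{Proofs of the Additional Results}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
	Apply Lemma~\ref{lemma:ls} with the same $n,m,R,s$, and use $w\leq\|W\|_\F$. Each entry of $UV$ is centered with variance $\sigma^2$, so $\E\|UV\|_\F^2=\sigma^2Rn$. Each entry of $W$ is a sum of $m$ independent centered variables with variances at most $\mu_4$, so $\E\|W\|_\F^2\leq\mu_4n^2m$. Taking expectations in the lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:als}]
	Let $\tau$ be the maximum of $\sum_{i_1,\dots,i_d}\mathbf{U}_{i_1,\dots,i_d}x_{1,i_1}\cdots x_{d,i_d}$ over unit vectors $x_l\in\R^{N_l}$. We bound it as in \cite{tomioka2014}. By the volume comparison used above, the $l^{\rm th}$ sphere has a $1/(2d)$-net with at most $(1+4d)^{N_l}$ points. Replacing the vectors $x_l$ by net points one at a time shows that $\tau$ is at most twice the maximum over the nets. For fixed unit vectors, the sum exceeds $t>0$ with probability at most $e^{-t^2/(2\kappa^2)}$. A union bound therefore gives $\tau^2\lesssim N$ with probability at least $1-e^{-N}$. We work on the intersection of this event with the $d$ events of Theorem~\ref{thm:rates}.

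	Put $E_k=\max_j\min_{O\in\mathbb{O}_{R_j}}\|\hat\Lambda_j^{(k)}O-\Lambda_j\|_\F$. Since $N/\delta^2\leq(N^d/\delta^4)^{1/2}\to0$, we have $E_0\leq1/2$ for large $N$. Suppose that $E_{k-1}\leq1/2$. Then each $\Lambda_l^\top\hat\Lambda_l^{(k-1)}$ is within $1/2$ of an orthogonal matrix in operator norm, so its singular values are at least $1/2$. Fix $j$ and let $K=\bigotimes_{l\ne j}\hat\Lambda_l^{(k-1)}$. The matrix
	\begin{equation*}
		\mathbf{X}_{(j)}K=\Lambda_j\mathbf{G}_{(j)}\bigotimes_{l\ne j}\big(\Lambda_l^\top\hat\Lambda_l^{(k-1)}\big)
	\end{equation*}
	has the same column space as $\Lambda_j$, and its non-zero singular values are at least $2^{1-d}\delta$. Each of the $\prod_{l\ne j}R_l=O(1)$ columns of $\mathbf{U}_{(j)}K$ has norm at most $\tau$, so $\|\mathbf{U}_{(j)}K\|_\F^2\lesssim N$. Lemma~\ref{lemma:ls} is deterministic and thus applies to $\mathbf{Y}_{(j)}K=\mathbf{X}_{(j)}K+\mathbf{U}_{(j)}K$. With $s=0$ it gives
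	\begin{equation*}
		E_k^2\lesssim\frac{N}{\delta^2}+\frac{N^2}{\delta^4}\lesssim\frac{N}{\delta^2},
	\end{equation*}
	with constants that do not depend on $k$. In particular $E_k\leq1/2$ for large $N$, and the result follows by induction.
\end{proof}

\end{document}
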